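# Zero-Shot Prediction is Least Squares: A Short Proof of the Worst-Group Failure of Contrastive Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastively pretrained model can recognize a spurious attribute on every group and still misclassify most minority examples. Setlur, Garg, Smith and Levine (2024) formalize this in a Gaussian model, using an eigendecomposition of the optimal encoders. We give an elementary proof that works with the image–caption scores instead. In their model, the contrastive loss is a sum of squared errors for predicting the label and the confounder. The confounder is an input coordinate, so it is fitted exactly when the embedding dimension is at least two. The label is a two-variable regression. This gives exact worst-group errors and the exact noise level at which the label classifier becomes worse than random. One further derivative handles dimension one and the normalized features used in the original analysis.

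## 1. Introduction

Zero-shot classifiers inherit spurious correlations from their pretraining data. Setlur et al. (2024) observed that this has two sides: prompting for the label fails on minority groups, while prompting for the confounder succeeds everywhere. Their main theoretical result (their Theorem 4.1) concerns linear encoders trained with the spectral contrastive loss. Let $p$ be the probability that label and confounder agree, and let $\sigma$ be the noise in the robust feature. For $\sigma=\Omega(1)$, they state the worst-group errors as $\frac12\operatorname{erfc}(-c_1p\sigma)$ for the label and $\frac12\operatorname{erfc}(c_2p\sigma)$ for the confounder.

Their argument is the only earlier one we know. It describes orthonormal encoders by eigenfunctions of an integral operator, relaxes a covariance constraint, diagonalizes an image matrix and a text matrix, and expresses the errors through a rotation angle. A zero-shot classifier, however, sees only inner products of embeddings, and these can be found directly.

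Our contributions are as follows. First, for every embedding dimension $k\ge2$, including the original $k=2$, we prove the theorem by completing a square, checking that one residual is orthogonal to the input, and evaluating a Gaussian tail. Second, we cover $k=1$ and both normalizations in the original appendix with a single one-variable calculation. Third, our exact formulas show how the constants in the original statement must be read. The proofs invoke no outside results.

## 2. Problem setup

We use the model of Setlur et al. (2024), writing $\sigma$ for their $\sigma_{\rm r}$.

**Task.** Fix $\frac12<p<1$ and $\sigma,\sigma_{\rm n}>0$. The label $y$ is uniform on $\{\pm1\}$. The confounder $c$ equals $y$ with probability $p$ and $-y$ otherwise, with this choice independent of $y$. An image is $x=(x_{\rm r},x_{\rm c},x_{\rm n})$, where

$$x_{\rm r}=y+\sigma z,\qquad x_{\rm c}=c,\qquad z\sim\mathcal N(0,1),\qquad x_{\rm n}\sim\mathcal N(0,\sigma_{\rm n}^2I),$$

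and $z$, $x_{\rm n}$, $(y,c)$ are independent. Expectations without a subscript refer to this law $P$. The groups are the four values of $(y,c)$. We write $\mathrm{err}^{\rm wg}_{\rm y}(f)$ for the largest probability of $f(x)\ne y$ within a group, and $\mathrm{err}^{\rm wg}_{\rm sp}(g)$ for the largest probability of $g(x)\ne c$.

**Contrastive pretraining.** There are four equally likely captions $t_{u,a}$, with $u\in\{y,c\}$ and $a\in\{\pm1\}$. Under the pretraining law $Q$, caption $t_{u,a}$ is paired with an image from $P(x\mid u=a)$. Since $y$ and $c$ are uniform, $x$ has the same marginal under $Q$ and $P$. The encoders $\phi,\omega$ take values in $\mathbb R^k$ and minimize

$$L(\phi,\omega)=-2\,\mathbb E_{(x,t)\sim Q}\big[\phi(x)^\top\omega(t)\big]+\mathbb E_{x\sim Q}\mathbb E_{t\sim Q}\big[(\phi(x)^\top\omega(t))^2\big].\tag{1}$$

Both encoders are linear. Captions are one-hot, so the four vectors $\omega(t_{u,a})$ are arbitrary.

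**Zero-shot predictors.** The label and confounder classifiers are

$$f(x)=\operatorname{sign}\big(\phi(x)^\top(\omega(t_{y,1})-\omega(t_{y,-1}))\big),\qquad g(x)=\operatorname{sign}\big(\phi(x)^\top(\omega(t_{c,1})-\omega(t_{c,-1}))\big).$$

**Shared-feature predictors.** The original theorem is stated for minimizers of (1). Its appendix, however, uses normalized encoders with equal embeddings for the label and confounder captions, so that $f$ and $g$ threshold the same feature. To cover that reading too, let $\Sigma=\mathbb E[xx^\top]$ and let $h(x)=w^\top x$ solve

$$\max_w\ \mathbb E_{t\sim Q}\big[(\mathbb E_Q[h\mid t])^2\big]\quad\text{subject to either}\quad w^\top\Sigma w=1\quad\text{or}\quad w^\top\operatorname{diag}(\Sigma)\,w=1.\tag{2}$$

These are the programs (9) and (10) of Setlur et al. Choose the sign of $h$ so that $\mathbb E[hy]>0$. We call $f=g=\operatorname{sign}h$ the *shared-feature predictors*.

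**Notation.** The standard normal distribution function is $\Phi(m)=\frac12\operatorname{erfc}(-m/\sqrt2)$. We use three functions of $p$:

$$\gamma=\mathbb E[yc]=2p-1,\qquad \kappa=\frac{\gamma}{1-\gamma^2},\qquad \mu=\frac{2\gamma}{1+\gamma^2}.$$

Note that $0<\gamma<\mu<1$, and that $\kappa$ increases with $p$.

## 3. Theoretical analysis by least squares

### 3.1. Key insight and main result

**Theorem 3.1 (zero-shot robustness).** *Let $f,g$ come from any minimizer of (1), for any $k\ge1$, or let them be the shared-feature predictors. If $\sigma^2\ge2/\kappa$, then*

$$\mathrm{err}^{\rm wg}_{\rm y}(f)\ge\tfrac12\operatorname{erfc}(-c_1p\sigma)>\tfrac12,\qquad \mathrm{err}^{\rm wg}_{\rm sp}(g)\le\tfrac12\operatorname{erfc}(c_2p\sigma),\tag{3}$$

*with $c_1=\min(1,\kappa/2)/\sqrt2$ and $c_2=1/\sqrt2$. More precisely, the following hold for every $\sigma>0$.*

*(a) For minimizers with $k\ge2$,*

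$$\mathrm{err}^{\rm wg}_{\rm y}(f)=\Phi(\kappa\sigma-1/\sigma),\qquad \mathrm{err}^{\rm wg}_{\rm sp}(g)=0.$$

*(b) For minimizers with $k=1$, and for the shared-feature predictors,*

$$\mathrm{err}^{\rm wg}_{\rm y}(f)=\Phi(m),\qquad \mathrm{err}^{\rm wg}_{\rm sp}(g)=\Phi(-m),\qquad\text{where}\quad \sigma\le m\le\frac{\sigma}{\mu-\gamma}.$$

Since $\kappa$ is increasing, the threshold and constants for any $p_0>\frac12$ also serve for all $p\ge p_0$.

**Relation to the original statement.** Setlur et al. write (3) with equalities. For fixed $p$ and $\sigma^2\ge2/\kappa$, parts (a) and (b) give the label equality with $c_1=\Theta(1)$, meaning that $c_1$ lies between two positive numbers independent of $\sigma$. Part (b) gives the confounder equality in the same sense. In part (a) the confounder classifier does better than they state, since it makes no errors.

Part (a) also shows that this reading is forced. Literal equality with constants independent of $\sigma$ is false. Moreover, $f$ is worse than random exactly when $\sigma^2>1/\kappa$, so the threshold in "$\sigma=\Omega(1)$" must grow as $p\to\frac12$. For example, $p=\frac34$ and $\sigma=1$ give worst-group label error $\Phi(-\frac13)<\frac12$.

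**Intuition.** The loss asks the score of the caption "$u=a$" to predict $au$ in mean square. For $u=c$, the answer is a coordinate of the image. For $u=y$, the best prediction combines the noisy measurement $x_{\rm r}$ with the guess $\gamma c$. As the noise grows, the guess receives more weight, and its sign is wrong on every minority example.

### 3.2. Optimal zero-shot classifiers

Theorem 3.1 follows from a description of the classifiers themselves.

**Theorem 3.2 (optimal $f,g$).** *The optima in (1) and (2) are attained, and every optimizer satisfies the following almost surely.*

*(a) For $k\ge2$, we have $f=\operatorname{sign}(x_{\rm r}+\kappa\sigma^2x_{\rm c})$ and $g=c$.*

*(b) For $k=1$, and for the shared-feature predictors, we have $f=g=\operatorname{sign}(x_{\rm r}+Bx_{\rm c})$ with $\sigma^2\le B-1\le\sigma^2/(\mu-\gamma)$.*

In case (a), $f$ and $g$ differ. The worst-group failure therefore does not require the text encoder to identify label captions with confounder captions. Appendix A proves both theorems.

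## 4. Related Work

**Spectral contrastive learning.** HaoChen et al. (2021) introduced the spectral loss and related it to matrix factorization by completing a square. Zhang et al. (2023, Theorems 3.1 and 3.2) did this for two modalities and described the optimal unrestricted encoders by a singular value decomposition. The same quadratic objective underlies least-squares density-ratio estimation (Kanamori et al., 2009), and Mehta and Harchaoui (2025) study zero-shot prediction through density ratios and conditional means. Our identity (5) is an instance of this known idea. What we add is that, in the present model, all four linear regressions can be solved together in dimension two, so no spectral truncation is needed.

**Feature noise and spurious correlations.** Khani and Liang (2020, Proposition 2) showed that feature noise moves least-squares weight onto an observed group attribute. The regression formula (6) is a special case of theirs, and we verify it directly. The case $k=1$ is an instance of reduced-rank regression (Izenman, 1975). Gaussian models with core and spurious features appear in Sagawa et al. (2020). Xue et al. (2024) analyze such a model under a linearized multimodal loss and prove robustness when captions describe variation in the core feature. Both their loss and their captions differ from those here.

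## 5. Conclusion and Limitations

In this model, zero-shot scores are least-squares fits, which explains both the failure on labels and the success on confounders. Like the original theorem, ours concerns linear encoders, infinite data and four captions. The zero error in part (a) relies on the confounder being observed without noise. We do not address the separate generalization bound for the PfR algorithm (Theorem 5.1 of Setlur et al.).

We also do not claim their printed encoder formulas. The rotation angle tends to zero as $\sigma\to\infty$ in their Theorem 4.2 but not in their Theorem A.2, so we have solved (1) and (2) from the definitions.

## A. Analysis of the zero-shot classifiers

We find the classifiers first and then compute their errors. For $k\ge2$, only Sections A.1 and A.3 are needed.

### A.1. Proof of Theorem 3.2(a)

**The loss is a regression.** A linear function $h$ of $x$ has mean zero, and $2\cdot\mathbb 1(u=a)=1+au$. Hence

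$$\mathbb E[h\mid u=a]=\mathbb E[(1+au)h]=a\,\mathbb E[uh].\tag{4}$$

Apply this to the scores $s_{u,a}(x)=\phi(x)^\top\omega(t_{u,a})$. For every $k$,

$$L=\frac14\sum_{u,a}\mathbb E\big[s_{u,a}^2-2au\,s_{u,a}\big]=\frac14\sum_{u,a}\mathbb E\big[(s_{u,a}-au)^2\big]-1.\tag{5}$$

**Solving the regression.** Let $\hat u$ be the orthogonal projection of $u$ onto the linear functions of $x$ in $L^2(P)$. The $(u,a)$ term of (5) is smallest exactly when $s_{u,a}=a\hat u$. For $k\ge2$, all four minima are attained together by

$$\phi=(\hat y,\hat c,0,\dots,0),\qquad \omega(t_{y,a})=ae_1,\qquad \omega(t_{c,a})=ae_2.$$

So every minimizer has these scores, and $f=\operatorname{sign}\hat y$, $g=\operatorname{sign}\hat c$.

Since $c=x_{\rm c}$, we have $\hat c=c$. For the label,

$$\hat y=\lambda x_{\rm r}+(1-\lambda)\gamma x_{\rm c}=\lambda\,(x_{\rm r}+\kappa\sigma^2x_{\rm c}),\qquad \lambda=\frac{1-\gamma^2}{1-\gamma^2+\sigma^2}>0.\tag{6}$$

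Indeed, the residual is $(1-\lambda)(y-\gamma c)-\lambda\sigma z$. It is orthogonal to $x_{\rm c}$ and $x_{\rm n}$, and its inner product with $x_{\rm r}=y+\sigma z$ is $(1-\lambda)(1-\gamma^2)-\lambda\sigma^2=0$. ∎

*Remark.* Theorem 4.2 of Setlur et al. takes $k=2$ and asks for orthogonal features with bounded second moments. Any bounds of at least $1$ leave the optimal scores unchanged. To see this, divide the $\phi$ above by $\sqrt2$ and multiply $\omega$ by $\sqrt2$, so that $\mathbb E\|\phi\|^2\le1$ and $\mathbb E_Q[\omega\omega^\top]=I$. A common rotation of the encoders makes the coordinates of $\phi$ orthogonal while preserving these properties and the scores. The constraint set thus contains a global minimizer, and part (a) holds for the constrained problem too.

### A.2. Proof of Theorem 3.2(b)

**One ratio covers all cases.** For $h=w_{\rm r}x_{\rm r}+w_{\rm c}x_{\rm c}+w_{\rm n}^\top x_{\rm n}$, we have $\mathbb E[hy]=w_{\rm r}+\gamma w_{\rm c}$ and $\mathbb E[hc]=\gamma w_{\rm r}+w_{\rm c}$. Put

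$$S=(\mathbb E[hy])^2+(\mathbb E[hc])^2=(1+\gamma^2)\,(w_{\rm r}^2+2\mu w_{\rm r}w_{\rm c}+w_{\rm c}^2),$$

$$N_\eta=(1+\sigma^2)w_{\rm r}^2+2\eta\,w_{\rm r}w_{\rm c}+w_{\rm c}^2+\sigma_{\rm n}^2\|w_{\rm n}\|^2.$$

By (4), the objective in (2) is $S/2$. Its two constraints are $N_\gamma=1$ and $N_0=1$.

For $k=1$ and fixed $\phi=h\ne0$, equation (5) is minimized by $\omega(t_{u,a})=a\,\mathbb E[hu]/\mathbb E[h^2]$, with value $-S/(2N_\gamma)$. The resulting scores do not change when $h$ is multiplied by a nonzero scalar. The choice $\phi=0$ has loss $0$ and is not optimal. In every case, then, we must maximize $S/N_\eta$ for some $\eta\in\{0,\gamma\}$.

**Maximizing the ratio.** The ratio is scale invariant and continuous on the unit sphere, so its maximum is attained. With $\delta=\mu-\eta>0$,

$$\frac{S}{(1+\gamma^2)N_\eta}-1=\frac{2\delta\,w_{\rm r}w_{\rm c}-\sigma^2w_{\rm r}^2-\sigma_{\rm n}^2\|w_{\rm n}\|^2}{N_\eta}.\tag{7}$$

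This is positive for $w_{\rm c}=1$, $w_{\rm n}=0$ and small $w_{\rm r}>0$. So any maximizer has $w_{\rm r}w_{\rm c}>0$. It also has $w_{\rm n}=0$, since $w_{\rm n}$ increases $N_\eta$ without changing $S$.

After rescaling, $h=x_{\rm r}+Bx_{\rm c}$ with $B>0$. Both $\mathbb E[hy]$ and $\mathbb E[hc]$ are then positive, so $f=g=\operatorname{sign}h$.

Now (7) equals $(2\delta B-\sigma^2)/(B^2+2\eta B+1+\sigma^2)$. Setting its derivative in $B$ to zero gives $\delta(B^2-1)=\sigma^2(B+\mu)$, that is,

$$B-1=\frac{\sigma^2}{\delta}\cdot\frac{B+\mu}{B+1}.$$

The last fraction lies in $[\mu,1]$, and $\mu-\gamma\le\delta\le\mu$. Hence $\sigma^2\le B-1\le\sigma^2/(\mu-\gamma)$. ∎

### A.3. Proof of Theorem 3.1

Consider the rule $\operatorname{sign}(x_{\rm r}+Bx_{\rm c})$ with $B>0$, and put $m=(B-1)/\sigma$. On group $(y,c)$,

$$c\,(x_{\rm r}+Bx_{\rm c})\sim\mathcal N(B+yc,\ \sigma^2),$$

so the rule outputs $c$ with probability $\Phi((B+yc)/\sigma)$. When $y\ne c$, its label error is $\Phi(m)$ and its confounder error is $\Phi(-m)$. When $y=c$, both errors equal $\Phi(-(B+1)/\sigma)$, which is smaller than either because $B+1>|B-1|$. The worst-group errors are therefore $\Phi(m)$ and $\Phi(-m)$.

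In case (a), Theorem 3.2 gives $g=c$, and gives $m=\kappa\sigma-1/\sigma$ for $f$. In case (b), it gives $\sigma\le m\le\sigma/(\mu-\gamma)$ for both classifiers. This proves (a) and (b).

Finally, $\sigma^2\ge2/\kappa$ implies $\kappa\sigma-1/\sigma\ge\kappa\sigma/2$. Since $p<1$ and $\Phi(m)=\frac12\operatorname{erfc}(-m/\sqrt2)$, the bounds (3) follow in both cases. ∎
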